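# Conditionally Tight Exponents for Integer Linear Systems Based on Their Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integer linear system asks for a vector $x\in\{0,\dots,d-1\}^n$ with $Ax\ge b$. Kimura and Makino attached an index $\eta$ to the sign pattern of $A$. They proved that the problem is pseudo-polynomially solvable for $\eta=1$ and strongly NP-hard for $\eta>1$. We study how fast the running time grows above index 1, in terms of $\kappa=n(1-1/\eta)$. Up to factors polynomial in the input length, we obtain the following bounds:

- $d^{(2+\varepsilon)\kappa}$, for every fixed $d$ and $\varepsilon>0$;
- $(2d-1)^{3\kappa}\,\mathrm{poly}(d)$, and with randomization $(1+(d-1)(1-1/\eta))^n\,\mathrm{poly}(d)$, for arbitrary $d$;
- $2^{O(\kappa)}$, if all entries of $A$ are $0$ or $\pm1$, even when $d$ is given in binary.

The first and third bounds use recent preprints on $k$-SAT and on mixed-integer programming, respectively, as black boxes. If circuit satisfiability admits no exponential improvement over exhaustive search, then the constant 2 is optimal as $d\to\infty$, and the third bound is optimal up to the constant in the exponent.

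*Keywords:* Integer linear system, Sign pattern, Complexity index, Exponential-time algorithm, Horn system, TVPI system

## 1. Introduction

**Integer linear systems**

An instance $I=(A,b,d)$ of the problem ILS consists of a rational $m\times n$ matrix $A$, a rational vector $b$ and an integer $d\ge2$. The task is to find $x\in D^n$ with $Ax\ge b$, where $D=\{0,\dots,d-1\}$, or to report that none exists. We write $|I|$ for the binary encoding length.

A system is *Horn* if no row has two positive entries, *TVPI* if no row has three nonzero entries, and *unit* if all entries of $A$ lie in $\{0,\pm1\}$. Horn systems and TVPI systems have pseudo-polynomial algorithms, and polynomial ones in the unit case. See [9] for the history.

**The complexity index**

Extending an index of Boros, Crama, Hammer and Saks for SAT [3], Kimura and Makino [9] defined

$$
\eta(I)=\min_{\alpha\in[0,1]^n}\ \max_i\ \Big(\sum_{j:\,a_{ij}>0}\alpha_j+\sum_{j:\,a_{ij}<0}(1-\alpha_j)\Big). \tag{1}
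$$

Their main theorem classifies the instances of each attainable index $\gamma$. These are solvable in linear time for $\gamma<1$, weakly NP-hard but pseudo-polynomially solvable for $\gamma=1$, and strongly NP-hard for $\gamma>1$. Unit systems of index 1 are polynomially solvable. They also extend both positive results for index 1 to index $1+(c\log_d n)/n$, for constant $c$.

We measure the distance from index 1 by the *excess*

$$
\kappa=n\,(1-1/\gamma),\qquad\text{where }\gamma=\max\{\eta(I),1\}.
$$

Thus $\kappa\le n(\gamma-1)$. The threshold argument of [3, 9] enumerates the values of a few variables and leaves a system of index at most 1. In the form recalled in Section 2, it takes time $d^{6\kappa}\,\mathrm{poly}(|I|,d)$.

Other work concerns deletion backdoors to CNFs of index at most 1 [6], satisfiability preserving assignments [10], and reconfiguration [11]. We know of no better general bound for ILS in terms of the index.

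**Main results**

**Theorem 1.** *An instance $I$ of index $\gamma\ge1$ and excess $\kappa$ can be solved within the following bounds.*

1. *For fixed $d$ and fixed $\varepsilon>0$, in time $d^{(2+\varepsilon)\kappa}\,\mathrm{poly}(|I|)$, using the $k$-SAT algorithm quoted as Theorem 3.*
2. *For arbitrary $d$, deterministically in time $(2d-1)^{3\kappa}\,\mathrm{poly}(|I|,d)$.*
3. *For arbitrary $d$, by a randomized algorithm with one-sided error in time $\big(1+(d-1)(1-1/\gamma)\big)^n\,\mathrm{poly}(|I|,d)$.*
4. *For unit $A$ and arbitrary $d$, in time $2^{O(\kappa)}\,\mathrm{poly}(|I|)$, using the mixed-integer programming algorithm quoted as Theorem 4.*

For $\kappa=0$ this recovers the algorithmic statements of [9] for index 1. Part (3) beats the $d^n$ enumeration by an exponential factor for every fixed $\gamma$ and $d$. Part (4) raises the polynomial range for unit systems from $1+O(\log_d n/n)$ to $1+O(\log n/n)$, independently of $d$. If Lenstra's algorithm [15] replaces Theorem 4, part (4) still gives time $g(\kappa)\,\mathrm{poly}(|I|)$ for a computable function $g$.

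The *circuit hypothesis* says that for no $\lambda<1$ can satisfiability of Boolean circuits with $N$ inputs and size $M$ be decided in time $2^{\lambda N}\mathrm{poly}(M)$. It follows from the corresponding hypothesis for CNFs of unbounded width [5], which the recent algorithms for bounded width leave open [16, Section 1.2].

**Theorem 2.** *The circuit hypothesis implies the following.*

1. *For every $\varepsilon\in(0,1)$ and every sufficiently large fixed $d$, ILS cannot be solved in time $d^{(2-\varepsilon)\kappa}\,\mathrm{poly}(|I|)$.*
2. *Unit systems with $d=2$ cannot be solved in time $c^{\kappa}\,\mathrm{poly}(|I|)$ for any $1<c<3^{2/3}$.*
3. *If $f(n)/\log n\to\infty$, then unit systems of index at most $1+f(n)/n$ cannot be solved in polynomial time, even for $d=2$.*

*Moreover, unless $\mathrm{FPT}=\mathrm{W}[1]$, general systems cannot be solved in time $g(\kappa)\,\mathrm{poly}(|I|,d)$ for any computable $g$.*

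The reductions are deterministic, so the randomized circuit hypothesis gives (1)–(3) for randomized algorithms.

Several ideas come from earlier work.

- Cutting the solution of (1) at a threshold is due to [3].
- Theorem 1(3) uses a weighted version of Schöning's walk [18]. For CNFs, this bound also appears to be derivable from the framework of Brakensiek and Guruswami [4].
- Guessing residues of a few variables to exploit convexity was used for other classes of integer programs in [12, 14]. The parity obstruction for unit TVPI systems is known [13].
- Lemma 11 is a discrete variant of a construction of Gowers and Janzer [7], in the spirit of Behrend [2]. Its Boolean counterpart is the example of Moon and Moser [17].

Section 2 collects the tools. Sections 3 and 4 give the algorithms for fixed and arbitrary domains. Section 5 proves Theorem 2, and Section 6 discusses the remaining gaps.

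## 2. Preliminaries

The *literals* of row $i$ are $x_j$ for $a_{ij}>0$ and $-x_j$ for $a_{ij}<0$. The left-hand side of a row is a positive combination of its literals. To *raise* a literal is to change its variable by one so that the literal increases.

Fix an optimal $\alpha$ in (1), found by linear programming. Replacing $x_j$ by $d-1-x_j$ where necessary, we assume $\alpha_j\ge1/2$. Give $-x_j$ the weight $p_j=(1-\alpha_j)/\gamma$, and give $x_j$ the weight $q_j=\alpha_j/\gamma$. Then $p_j\le q_j$, and

$$
\text{the literals of every row have total weight at most }1. \tag{2}
$$

We keep these weights when variables are fixed, so (2) is preserved.

The *window* of $j$ is $W_j=[p_j,1-q_j]$, which has length $1-1/\gamma$. Put

$$
C(t)=\{j:t\in W_j\},\qquad L(t)=\{j:1-q_j<t\}.
$$

Since $\int_0^1|C(t)|\,dt=\kappa$, every open subinterval of $(0,1)$ of length $\ell$ contains a point $t$ with $|C(t)|\le\kappa/\ell$. Such a point is found in polynomial time, because $|C(t)|$ has at most $2n$ breakpoints.

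**Lemma 1** (after [3, 9]). *Let $0<t<1/2$, and fix values for the variables in $C(t)$. The rows with a positive literal in $L(t)$ then form a Horn system on $L(t)$ alone. In time $\mathrm{poly}(|I|,d)$ we can detect infeasibility or reduce to a system in which all literals have weight greater than $t$.*

**Proof.** A positive literal in $L(t)$ has weight greater than $1-t>t$. By (2), the other literals of its row weigh less than $t$ in total. Those outside $C(t)$ are therefore negative literals in $L(t)$.

Starting from $0$, repeatedly raise the positive literal of a violated row of this Horn system. Within $nd$ steps we leave the domain, which proves infeasibility, or reach its least solution. All other rows contain variables of $L(t)$ only negatively, so substituting the least solution preserves feasibility. Each remaining variable has $q_j\ge p_j>t$. ∎

For $t\in(1/3,1/2)$ the reduced system is TVPI, and we may take $|C(t)|\le6\kappa$. This gives the bound $d^{6\kappa}$ mentioned above.

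The next lemma is a standard consequence of closure under medians.

**Lemma 2.** *Suppose that a TVPI system over $D$ is infeasible together with a family of inequalities, each having at most one variable. Then it is infeasible together with at most two members of the family.*

**Proof.** Consider three solutions of a row with two literals. Each literal is at most its median value in at least two of them, so in one of them this holds for both literals. Hence the coordinatewise median satisfies the row.

Suppose that a minimal infeasible subfamily has at least three members. Omit three different members, one at a time, and take a solution in each case. Each member holds in at least two of these solutions, and so it holds at their median. The median also solves the TVPI system, a contradiction. ∎

We quote two results from recent preprints without reproving them. Theorem 3 is used only for Theorem 1(1), and Theorem 4 only for Theorem 1(4).

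**Theorem 3** ([19, Corollary 2]). *For every fixed $k$ and $\lambda>0$, satisfiability of $k$-CNFs with $N$ variables can be decided in time $O(2^{\lambda N})$.*

The preprint [19] proves the counting version. It credits the first subexponential 3-SAT algorithms to October 2026 preprints of OpenAI and of Anthropic.

**Theorem 4** ([20]). *Rational mixed-integer linear programs with $k$ integer variables can be solved deterministically in time $2^{O(k)}$ times a polynomial in their length.*

## 3. Integer linear systems with a fixed domain

We use Lemma 1 only to remove literals of very small weight. The threshold may then range over almost all of $(0,1/2)$, so only about $2\kappa$ variables are enumerated. The remaining system may still have far more than $\kappa$ variables. The following lemma compresses it to $O(\kappa)$ variables with constraints of bounded arity.

**Lemma 3.** *Fix an integer $h\ge3$ and put $r=2h^{h+1}$. Consider a system obtained from $I$ by fixing variables, in which all literals have weight greater than $1/h$. In time $\mathrm{poly}(|I|,d)$ we can compute a set $C$ of at most $2h^2\kappa$ variables and a list of forbidden assignments, each to at most $r$ variables of $C$, with the following property. A vector $z\in D^C$ extends to a solution if and only if it avoids the list, and the extension can then be found in time $\mathrm{poly}(|I|,d)$.*

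**Proof.** For $i=1,\dots,h$, choose $t_i\in\big(\frac{i-1}{2h},\frac{i}{2h}\big)$ with $|C(t_i)|\le2h\kappa$, and put $t_0=0$. Then

$$
t_i-t_{i-1}<1/h,\qquad 1-1/h<2t_h<1. \tag{3}
$$

Let $C$ consist of the unfixed variables in $\bigcup_{i=1}^hC(t_i)$. The other unfixed variables fall into the sets

$$
H_i=\{j:W_j\subset(t_{i-1},t_i)\}\quad(1\le i\le h),\qquad Q=\{j:p_j>t_h\}.
$$

Write $H=\bigcup_iH_i$. By (2), each row has fewer than $h$ variables. There are three kinds of rows.

(a) *The row has a positive literal in some $H_i$, called its head.* The other literals weigh less than $t_i$ in total. Those outside $C$ are thus negative literals in $H_1\cup\dots\cup H_i$. If one of them is in $H_i$, its weight exceeds $t_{i-1}$, and by (3) the row has no third variable.

(b) *The row has two variables in $Q$.* By (3) it has no other variable, and in particular none in $C$.

(c) *The row is of neither kind.* It has at most one variable in $Q$, and its literals in $H$ are negative.

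Call the number of variables of $C$ occurring in a set of rows the *cost* of that set.

*Claim. If $z\in D^C$ does not extend to a solution, then some set of rows of cost at most $r$ is infeasible under $x_C=z$.*

Substitute $z$. All implications below concern vectors with entries in $D$. Start with $y=0$ on $H$. While a row of kind (a) is violated at $y$, raise its head, stopping if a coordinate reaches $d$. We maintain the following invariant:

> For each $j\in H_i$, the inequality $x_j\ge y_j$ is implied by a set of rows of cost at most $h^i$.

Initially the empty sets suffice. Suppose that the head $j\in H_i$ of a violated row is raised. The new bound follows from this row and the current bounds on its *other* variables in $H$. We therefore replace the set for $j$ by this row together with their sets.

If the row has a second variable in $H_i$, it has no further variable, and the cost is at most $h^i$. Otherwise each of its fewer than $h$ other variables contributes at most $h^{i-1}$, where a variable of $C$ contributes 1. The invariant holds in both cases.

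If a coordinate reaches $d$, the claim follows. Otherwise $y$ satisfies all rows of kind (a). Substitute $y$ into the rows of kind (c). Each becomes an inequality with at most one variable. Since its literals in $H$ were negative, this inequality is implied by a set of rows of cost at most $h^{h+1}$.

These inequalities and the rows of kind (b) are jointly infeasible, because a solution would extend $(z,y)$. By Lemma 2, two of the inequalities suffice. The rows of kind (b) have cost 0, so the total cost is at most $2h^{h+1}$. This proves the claim.

For each $J\subseteq C$ with $|J|\le r$ and each $u\in D^J$, take the rows whose variables in $C$ all lie in $J$, and substitute $x_J=u$. The resulting system has index at most 1, as witnessed by $\alpha=1$ on $H$ and $\alpha=1/2$ on $Q$. We solve it in pseudo-polynomial time [9], and forbid $x_J=u$ if it is infeasible.

There are at most $(nd+1)^r$ tests. A vector that extends to a solution avoids the list, and the claim gives the converse. Finally, fixing all of $C$ also leaves a system of index at most 1, which yields the extension. ∎

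**Algorithm SOLVE-FIXED-DOMAIN**

1. Choose $h\ge3$ with $2/(1-2/h)\le2+\varepsilon/2$.
2. Choose $t\in(1/h,1/2)$ with $|C(t)|\le\kappa/(1/2-1/h)$.
3. For each assignment to $C(t)$:
   - apply Lemma 1, and skip the assignment if it is found infeasible;
   - apply Lemma 3, and search for a vector $z$ avoiding the list;
   - if $z$ is found, extend it to a solution and halt.
4. Report infeasibility.

**Proof of Theorem 1(1).** Correctness follows from Lemmas 1 and 3. The loop has at most $d^{(2+\varepsilon/2)\kappa}$ iterations.

To search for $z$, encode each variable of $C$ by $\lceil\log_2d\rceil$ bits. Each forbidden assignment and each unused bit pattern is excluded by one clause. The resulting CNF has constant width $r\lceil\log_2d\rceil$ and $N\le4h^2\kappa\log_2d$ variables.

Theorem 3 with $\lambda=\varepsilon/(8h^2)$ decides this CNF in time $O(d^{\varepsilon\kappa/2})$. A further $N$ calls find a satisfying assignment. Multiplying the bounds completes the proof. ∎

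## 4. Integer linear systems with an arbitrary domain

### 4.1. A deterministic algorithm

Let $S$ be the solution set of a TVPI system over $D$, and let $B$ be a set of its variables. Define

$$
U=\{z\in D^B: x_B\le z\text{ for some }x\in S\}.
$$

**Lemma 4.** *The minimal elements of $U$ can be listed in time $(2d-1)^{|B|/2}$ times a polynomial in $d$ and the length of the system. There are at most $(2d-1)^{|B|/2}$ of them.*

**Proof.** The case $|B|\le1$ is immediate, so let $|B|\ge2$. Call a value $a$ for coordinate $i$ *compatible* with $z$ if, for each $j\in B\setminus\{i\}$, some $x\in S$ has $x_i\le a$ and $x_j\le z_j$. This can be tested in pseudo-polynomial time, and it is preserved when $z$ increases.

By Lemma 2, replacing a coordinate of $z\in U$ by a compatible value gives an element of $U$. So if $z$ is minimal, then $z_i$ is the least value compatible with $z$.

The following procedure takes a box $X=\prod_j[l_j,u_j]$ with side sizes $s_j=u_j-l_j+1$. We call it on $D^B$.

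**Algorithm LIST-MINIMAL($X$)**

1. If $X$ is a point, output it and return. Otherwise choose $i$ with $s_i$ largest.
2. Let $a$ be the least value in $[l_i,u_i]$ compatible with the vector $l$, or $u_i+1$ if there is none.
3. If $a=l_i$, recurse on $X\cap\{z_i=a\}$ and return.
4. Choose $j\ne i$ such that no $x\in S$ has $x_i\le a-1$ and $x_j\le l_j$.
5. If $a\le u_i$, recurse on $X\cap\{z_i=a,\ z_j=l_j\}$.
6. Increase $l_j$ by one. If $X$ is still nonempty, go to Step 2 with the same $i$.

Let $z$ be a minimal element of $U$ in the current box. In Step 3, the value $l_i$ is compatible with $z\ge l$, so $z_i=l_i$. After Step 4, if $z_j=l_j$, then $z_i\ge a$. In that case $a\le u_i$ and $a$ is compatible with $z$, so $z_i=a$. If $z_j>l_j$, then $z$ survives Step 6. Hence every minimal element is output. Other outputs can be recognized and discarded.

For the running time, put $\varphi(0)=0$ and $\varphi(s)=\sqrt{2s-1}$ for $s\ge1$. Give a box the potential $\prod_j\varphi(s_j)$. For $1\le s\le s_i$ we have

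$$
\varphi(s)-\varphi(s-1)\ge 1/\varphi(s)\ge1/\varphi(s_i).
$$

Write $\Pi=\prod_{k\ne i}\varphi(s_k)$. The call in Step 5 has potential $\prod_{k\ne i,j}\varphi(s_k)$. This is at most $\varphi(s_i)$ times the decrease of $\Pi$ in Step 6. The call in Step 3 has potential at most $\varphi(s_i)$ times the final value of $\Pi$.

By telescoping, the total potential of the children is at most that of their parent. Every call has potential at least 1, the root has potential $(2d-1)^{|B|/2}$, and the depth is at most $|B|$. Each call runs Step 2 at most $|B|d$ times, and the lemma follows. ∎

**Proof of Theorem 1(2).** As $t$ ranges over $(1/3,1/2)$, the points $1-2t$, $t$ and $1-t$ range over the disjoint intervals $(0,1/3)$, $(1/3,1/2)$ and $(1/2,2/3)$. Hence the average of

$$
|C(1-2t)|+\tfrac12|C(t)|+\tfrac12|C(1-t)| \tag{4}
$$

is $3\int_0^{2/3}|C(u)|\,du\le3\kappa$. Choose $t$ for which (4) is at most $3\kappa$. Note that $C(1-t)\subseteq C(t)$, since $1-t\in W_j$ implies $p_j\le q_j\le t$.

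Enumerate the assignments to $C(1-2t)\cup C(1-t)$, and apply Lemma 1 at $1-2t$. All remaining literals weigh more than $1-2t$. Partition the remaining variables into $H\subseteq L(t)$, $B\subseteq C(t)$, and the set $Q$ of those with $p_j>t$.

Call the negative literals in $H\cup B$ *light* and all others *heavy*. Every heavy literal weighs more than $t$. For a positive literal in $B$, this holds because its window contains $t$ but not $1-t$.

By (2), a row with two heavy literals has no further literal. Neither of the two is in $H$, since a positive literal in $H$ weighs more than $1-t$. These rows therefore form a TVPI system on $B\cup Q$. Let $S$ be its solution set.

For each minimal element $z$ given by Lemma 4, compute $s\in S$ with $s_B\le z$, and put $s_H=0$. Starting from $x=s$, perform at most $n(d-1)$ steps. In each step pick a violated row and act as follows.

- If the row has one heavy literal, raise it.
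- If it has two, then one of them is smaller at $x$ than at $s$, because $s$ satisfies the row. Raise the other.

Abandon this start if no step is possible, and stop if $x$ is a solution.

Suppose that $x^*$ is a solution. For some start we have $s\le x^*$ on $H\cup B$. We show inductively that each $x_j$ stays between $s_j$ and $x_j^*$.

If so, every light literal is no larger at $x^*$ than at $x$. The same holds for every literal that is smaller at $x$ than at $s$. A row violated by $x$ must have a literal that is larger at $x^*$, and the only candidate is the one we raise. Thus each step preserves the invariant and reduces $\|x-x^*\|_1$, so a solution is found.

The total number of starts is at most

$$
d^{|C(1-2t)|+|C(1-t)|}\,(2d-1)^{(|C(t)|-|C(1-t)|)/2}\le(2d-1)^{3\kappa}.
$$

The same bound, times $\mathrm{poly}(|I|,d)$, covers the work of Lemma 4. ∎

### 4.2. A randomized algorithm

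Here we use perturbed, unnormalized weights. Put

$$
\sigma=\frac1{nd},\qquad Z=\gamma+\sigma,\qquad \zeta=Z-1,\qquad w_j=\Big(1-\frac\sigma n\Big)\alpha_j+\frac{\sigma}{2n}.
$$

Give $x_j$ the weight $w_j$ and $-x_j$ the weight $1-w_j$. All weights lie in $(0,1)$, and each row has total weight at most $Z-\sigma/2$.

**Algorithm WALK**

1. Choose the $x_j$ independently, with
$$\Pr[x_j=v]=\frac{\zeta+w_j[v=0]+(1-w_j)[v=d-1]}{1+\zeta d},$$
where brackets denote indicators.
2. While some row is violated, consider those of its literals that can be raised within $D$. If there are none, report infeasibility. Otherwise raise one, choosing a literal of weight $w$ with probability proportional to $w(Z-w)$.

**Lemma 5.** *Put $\beta=1+(d-1)(1-1/\gamma)$. On a feasible instance, WALK finds a solution within $\mathrm{poly}(n,d)$ steps with probability at least $\beta^{-n}/(2e)$.*

**Proof.** Fix a solution $x^*$. Let $\mu_j=w_j/(w_j+\zeta)$ and $\nu_j=(1-w_j)/(1-w_j+\zeta)$, and define

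$$
\Psi(x)=\prod_{j:\,x_j<x_j^*}\mu_j^{\,x_j^*-x_j}\prod_{j:\,x_j>x_j^*}\nu_j^{\,x_j-x_j^*}\ \in(0,1].
$$

Raising a literal of weight $w$ multiplies $\Psi$ by $1+\zeta/w$ if the move is towards $x^*$. Otherwise it multiplies $\Psi$ by $1-\zeta/(Z-w)$.

In a violated row, the number $g$ of available moves towards $x^*$ is at least 1. With sums taken over the available literals, the expected multiplier is

$$
1+\zeta\,\frac{gZ-\sum w}{\sum w(Z-w)}\ \ge\ 1+\xi,\qquad \xi=\frac{\sigma^2}{2Z^2}.
$$

Let $\Psi_k$ be the value after $k$ steps, and let $\tau$ be the first time a solution is reached. Then $(1+\xi)^{-\min(k,\tau)}\Psi_{\min(k,\tau)}$ has nondecreasing expectation. For every $T$, therefore,

$$
\mathbb E\Psi_0\le\Pr[\tau\le T]+(1+\xi)^{-T}. \tag{5}
$$

We next compute $\mathbb E\Psi_0$. For each integer $v\ge0$,

$$
w_j\mu_j^v=\zeta\sum_{k>v}\mu_j^k,\qquad (1-w_j)\nu_j^v=\zeta\sum_{k>v}\nu_j^k.
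$$

So the extra probabilities at $0$ and $d-1$ complete two geometric series, and coordinate $j$ contributes the factor

$$
\frac{\zeta\big(1+\sum_{k\ge1}\mu_j^k+\sum_{k\ge1}\nu_j^k\big)}{1+\zeta d}=\frac{1+\zeta}{1+\zeta d}.
$$

Its reciprocal is $1+(d-1)(1-1/Z)\le\beta+1/n$. Thus $\mathbb E\Psi_0\ge\beta^{-n}/e$.

Since $Z\le n+1$ and $\beta\le d$, some $T=\mathrm{poly}(n,d)$ satisfies $(1+\xi)^{-T}\le\beta^{-n}/(2e)$. Now apply (5). ∎

Running WALK independently $O(\beta^n)$ times, for $T$ steps each, proves Theorem 1(3).

### 4.3. The case of unit matrices

Let $A$ be unit. Round $b$ up to integers, and include the bounds $0\le x_j\le d-1$ among the rows. Choose $t\in(1/3,1/2)$ such that $B=C(t)$ has at most $6\kappa$ elements. Put $H=L(t)$, and let $Q$ contain the other variables.

After $x_B$ is fixed, the rows with a positive literal in $H$ form a Horn system on $H$. Every other row has at most two variables in $Q$. Such a system has index at most 1 and is solvable in polynomial time [9]. Our aim is to avoid trying all $d^{|B|}$ values of $x_B$.

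For $z\in\mathbb Z^B$, let $P_z=\{x\in\mathbb R^n:Ax\ge b,\ x_B=z\}$. Call $z$ *admissible* if $P_z\neq\emptyset$, and *good* if $P_z$ contains an integer point. For admissible $z$, let $T(z)$ be the set of rows that hold with equality throughout $P_z$.

**Lemma 6.** *If $z$ is good, $z'$ is admissible, $z\equiv z'\pmod2$ and $T(z')\subseteq T(z)$, then $z'$ is good.*

**Proof.** Substitute $z'$. Call an inequality *derivable* if it is a nonnegative integer combination of the resulting rows.

Start with $y=0$ on $H$. While a Horn row $x_j-\sum_{k\in N}x_k\ge c$ is violated at $y$, replace $y_j$ by $c+\sum_{k\in N}y_k$. By induction, $y$ is integral and all inequalities $x_j\ge y_j$ are derivable. Since $P_{z'}\ne\emptyset$, the process ends.

Substituting $y$ into the other rows gives a unit TVPI system on $Q$ that consists of derivable inequalities. It is feasible over the reals and has integral right-hand sides, so it has a half-integral solution $x^\circ$ [8].

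Try to round each fractional coordinate of $x^\circ$ up or down. A row can become violated only if it is tight at $x^\circ$ and has two fractional variables. Such a row requires that at least one of its two literals be rounded up. These requirements form a 2-CNF. If it is satisfiable, then $z'$ is good.

Otherwise, for some fractional coordinate $j$, its implication graph has paths from $-x_j$ to $x_j$ and back [1]. An arc $\ell\to\ell'$ comes from a tight row with left-hand side $\ell'-\ell$. Summing along the two paths shows that

$$
2x_j\ge2x_j^\circ\qquad\text{and}\qquad-2x_j\ge-2x_j^\circ
$$

are derivable. Their sum is $0\ge0$. Hence every original row used in either derivation lies in $T(z')$, and so in $T(z)$.

Let $\pi$ be the integer multiplier vector of the first inequality, let $A_B$ consist of the columns in $B$, and let $x$ be an integer point of $P_z$. Then

$$
2x_j=\pi^{\mathsf T}(b-A_Bz)\equiv\pi^{\mathsf T}(b-A_Bz')=2x_j^\circ\pmod 2 .
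$$

This is impossible, because $2x_j^\circ$ is odd. ∎

For each residue class $\rho\in(\mathbb Z/4\mathbb Z)^B$ that contains an admissible vector, choose an admissible $z_\rho$ in the class for which $T(z_\rho)$ is inclusion-minimal within the class.

**Lemma 7.** *If some vector is good, then some $z_\rho$ is good.*

**Proof.** Choose a good $z$ with $|T(z)|$ minimum, and let $\rho$ be its class. The midpoint $z'=(z+z_\rho)/2$ is integral and congruent to $z$ modulo 2. Averaging points of $P_z$ and $P_{z_\rho}$ shows that $z'$ is admissible and that $T(z')\subseteq T(z)\cap T(z_\rho)$.

By Lemma 6, $z'$ is good. The choice of $z$ gives $T(z)=T(z')\subseteq T(z_\rho)$. The choice of $z_\rho$ then gives $T(z_\rho)=T(z)$. By Lemma 6 again, $z_\rho$ is good. ∎

**Lemma 8.** *For a given $\rho$, polynomially many mixed-integer programs, each of polynomial length and with $|B|$ integer variables, suffice to find $z_\rho$ or to show that it does not exist.*

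**Proof.** Call a set $J$ of rows *attainable* if some real solution with $x_B\in\rho+4\mathbb Z^B$ satisfies all rows of $J$ strictly.

For fixed integral $x_B$, maximize a common lower bound, at most 1, on the slacks of the rows in $J$. This linear program has a unit matrix and at most $n+1$ variables. By Cramer's rule, a positive optimum is at least $1/(n+1)!$. We can therefore test attainability by one mixed-integer program, which requires this much slack in the rows of $J$.

If $\emptyset$ is not attainable, the class has no admissible vector. Otherwise add rows greedily to obtain a maximal attainable set $J$, with witness $x$.

For each admissible $z$ in the class, the complement of $T(z)$ is attainable, by a relative interior point of $P_z$. Maximality of $J$ now shows that $T(x_B)$ is the complement of $J$ and is inclusion-minimal. Take $z_\rho=x_B$. ∎

There are at most $4^{6\kappa}$ classes. We compute each $z_\rho$ by Lemma 8 and Theorem 4, and test whether it is good. By Lemma 7, this proves Theorem 1(4).

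## 5. Hard integer linear systems with index close to 1

A relation $R\subseteq D^K$ is *pairwise* if it is defined by forbidding combinations of the form "$x_i=a$ and $x_j=a'$" with $i\ne j$. For $K\ge2$, conditions on single coordinates can also be expressed in this way.

**Lemma 9.** *Let $R\subseteq D^K$ be a pairwise relation, given by its forbidden combinations. Let $\Phi$ be a Horn CNF in which designated variables $e_{i,a}$, for $1\le i\le K$ and $a\in D$, occur only negatively. There is $n_0=\mathrm{poly}(K,d,|\Phi|)$ such that, for each integer $L\ge n_0$, we can construct in time $\mathrm{poly}(L,d,|\Phi|)$ an instance over $D$ with the following properties.*

1. *It has $n=KL+n_0$ variables, and $\kappa\le n(\gamma-1)\le(K+1)/2$.*
2. *It is feasible if and only if, for some $x\in R$, the formula $\Phi$ is satisfiable with $e_{i,a}=[x_i\ge a]$.*
3. *It is unit if $d=2$.*

**Proof.** Use the variables of $\Phi$, including all $e_{i,a}$, with $\alpha=1$. Bound them above by 1. Write each clause as the inequality saying that its Boolean literals sum to at least 1.

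Add variables $f_{i,a}$ with $\alpha=1/2$, and variables $y_{i,l}$ for $0\le l\le L$ with $\alpha=1/2+l/(2L)$. Add the following rows. The last column gives the value of each row in (1).

| Row | Range | Value |
|---|---|---|
| $y_{i,l+1}-y_{i,l}\ge0$ | all $i$ and $l<L$ | $1+1/(2L)$ |
| $d\,e_{i,a}-y_{i,L}\ge1-a$ | all $i,a$ | $1$ |
| $d\,f_{i,a}+y_{i,0}\ge a+1$ | all $i,a$ | $1$ |
| $-e_{i,a}-f_{i,a}-e_{j,a'}-f_{j,a'}\ge-3$ | forbidden combinations | $1$ |

The rows coming from $\Phi$ have value at most 1. Let $n_0$ count the variables other than the $y_{i,l}$ with $l\ge1$. Then

$$
n(\gamma-1)\le\frac{KL+n_0}{2L}\le\frac{K+1}{2}.
$$

Given $x$ as in (2), we obtain a solution by setting $y_{i,l}=x_i$, $e_{i,a}=[x_i\ge a]$ and $f_{i,a}=[x_i\le a]$, and using a satisfying assignment of $\Phi$.

Conversely, given a solution, put $x_i=y_{i,0}$. The rows force $e_{i,a}\ge[x_i\ge a]$ and $f_{i,a}\ge[x_i\le a]$, so $x\in R$. Lowering each $e_{i,a}$ to $[x_i\ge a]$ keeps $\Phi$ satisfied.

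For $d=2$, the second and third families are equivalent to $e_{i,0}\ge1$, $e_{i,1}\ge y_{i,L}$, $f_{i,0}+y_{i,0}\ge1$ and $f_{i,1}\ge1$. These rows are unit and have value at most 1. ∎

**Lemma 10.** *Fix $d$ and a pairwise relation $R_0\subseteq D^s$. Let $Y$ be its set of minimal elements, and let $1<c<|Y|^{2/s}$. An algorithm solving ILS over $D$ in time $c^\kappa\mathrm{poly}(|I|)$ refutes the circuit hypothesis. For $d=2$, an algorithm for unit systems suffices.*

**Proof.** Taking a Cartesian power of $R_0$ does not change $|Y|^{2/s}$. We may therefore assume that $k=\lfloor\log_2|Y|\rfloor$ satisfies $c^{s/2}<2^k$. Fix a surjection $\psi:Y\to\{0,1\}^k$.

Take a circuit of NAND gates with $N$ inputs, and divide the inputs into $g=\lceil N/k\rceil$ blocks of at most $k$ bits. Put $R=R_0^g$ and $K=gs$. The formula $\Phi$ has two variables $T_v,F_v$ for each input or gate $v$, and the following clauses.

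- For each block, each $u\in Y$ and each input $v$ of the block, $\bigwedge_i e_{i,u_i}$ implies $T_v$ or implies $F_v$, according to the corresponding bit of $\psi(u)$. Here $i$ ranges over the $s$ coordinates of the block.
- For each gate $v$ with inputs $v'$ and $v''$, we have $T_{v'}\wedge T_{v''}\to F_v$, $F_{v'}\to T_v$ and $F_{v''}\to T_v$.
- For the output $v$, we have $\neg F_v$.

Let $x\in Y^g$. Since $Y$ is an antichain, exactly one conjunction $\bigwedge_ie_{i,u_i}$ is true in each block. Forward chaining then derives exactly the values of the circuit on the encoded input. So $\Phi$ is satisfiable at $x$ if and only if the circuit accepts that input.

Moreover, if $\Phi$ is satisfiable at some $x\in R$, then it is satisfiable at a minimal element of $R$ below $x$, which lies in $Y^g$.

Lemma 9 with $L=n_0$ thus gives an instance of polynomial length that is feasible exactly when the circuit is satisfiable. It has

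$$
c^\kappa\le c^{(gs+1)/2}=O(2^{\lambda N}),\qquad \lambda=\frac{s\log_2c}{2k}<1 .
$$

This contradicts the hypothesis. ∎

It remains to find pairwise relations with nearly $d^s$ minimal elements.

**Lemma 11.** *For every $\varepsilon\in(0,1)$ there is $s$ such that, for all sufficiently large $d$, some pairwise relation $Y\subseteq D^s$ is an antichain with $|Y|^{2/s}>d^{2-\varepsilon}$.*

**Proof.** Choose $s\ge2$ with $\varepsilon'=2(\log_2(s+1)+1)/s<\varepsilon$, and put $k=\lfloor\log_2d\rfloor$. Identify an integer $x_i<2^k$ with its vector $v_i\in\{0,1\}^k$ of binary digits.

Classify the $2^{ks}$ tuples $(v_1,\dots,v_s)$ by their sum $u=\sum_iv_i$ and their Gram matrix $G=(\langle v_i,v_j\rangle)$. There are at most $(s+1)^k(k+1)^{s^2}$ classes. For large $k$, some class $(u,G)$ therefore has at least $2^{k(s-\log_2(s+1)-1)}$ members. It satisfies $\|u\|^2=\sum_{i,j}G_{ij}$.

Let $Y$ consist of all tuples with

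$$
x_i<2^k,\qquad\langle v_i,v_j\rangle=G_{ij},\qquad\langle v_i,u\rangle=\sum_lG_{il}\qquad\text{for all }i,j.
$$

This relation is pairwise and contains the chosen class. Each of its members satisfies

$$
\Big\|\sum_iv_i-u\Big\|^2=\sum_{i,j}G_{ij}-2\sum_{i,j}G_{ij}+\|u\|^2=0 .
$$

Hence $\sum_ix_i$ is constant on $Y$, and $Y$ is an antichain. Finally,

$$
|Y|^{2/s}\ge2^{k(2-\varepsilon')}\ge(d/2)^{2-\varepsilon'}>d^{2-\varepsilon}
$$

for large $d$. ∎

**Proof of Theorem 2.** Part (1) follows from Lemmas 10 and 11.

For part (2), let $R_0\subseteq\{0,1\}^3$ forbid any two coordinates from both being 0. It has three minimal elements, so Lemma 10 applies.

For part (3), use the construction for part (2), in which $K=O(N)$, but take $L=\max\{n_0,2^{\lceil\lambda N\rceil}\}$ for a small constant $\lambda>0$. Then $n\ge2^{\lambda N}$, so $f(n)\ge(K+1)/2$ for all large $N$. By Lemma 9, the index is at most $1+f(n)/n$. A polynomial algorithm would thus decide circuits of size $M$ in time $2^{O(\lambda N)}\mathrm{poly}(M)$. For small enough $\lambda$, this contradicts the hypothesis.

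For the last statement, take a graph with vertex set $D$. Let $R\subseteq D^K$ forbid equal or nonadjacent values in any two coordinates, and let $\Phi$ have no clauses. Lemma 9 reduces the W[1]-hard $K$-Clique problem to an instance with $\kappa\le(K+1)/2$. ∎

## 6. Discussion

For fixed $d$, let $c_d$ be the infimum of all $c$ such that ILS over $D$ is solvable in time $c^\kappa\mathrm{poly}(|I|)$. Using Theorem 3 for the upper bound and the circuit hypothesis for the lower bound, we have

$$
d^{\,2-o(1)}\le c_d\le d^2\qquad(d\to\infty).
$$

Three questions remain open.

First, we have not determined $c_d$ for any individual $d$. The exponential factor in Theorem 1(3) is at most $e^{(d-1)\kappa}$. For randomized algorithms, and under the randomized hypothesis, the Boolean base therefore lies between $3^{2/3}\approx2.08$ and $e\approx2.72$. The threshold argument gives 64.

Second, the CNF in Section 3 has width proportional to $\log d$. That proof does not extend to domains that grow with the input, where our bounds leave the asymptotic exponent of $d$ between $2\kappa$ and $3\kappa$.

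Third, the hard instances of Section 5 have index tending to 1. They show optimality in terms of $\kappa$, but do not determine the best running time for a fixed index $\gamma>1$.
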